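\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathcal{R}}
\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\D{\mathcal{D}}
\newcommand\piref{\pi_{\mathrm{ref}}}
\newcommand\daln{d_{\mathrm{ALN}}}
\newcommand\depth{\operatorname{depth}}
\newcommand\err{\operatorname{err}}
\newcommand\cost{\operatorname{cost}}

\title{When to stop generating: an iterated-logarithm hierarchy\\ for inference-time alignment with unknown rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a reference policy produces a good response to each prompt with probability at least $\gamma$.
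A selector that knows the reward needs about $1/\gamma$ generations on average.
For an unknown reward, Hanneke, Wang and Xu \cite{HWX} characterized when one can learn to select a good response, with error $\epsilon$, from about $\gamma^{-1}\log(1/\epsilon)$ generations.
We ask how many of these generations are needed when the learner may decide when to stop.
We answer this question for every binary reward class through a new combinatorial parameter, the stopping depth $\ell\in\{1,2,\ldots,\infty\}$.
For a learnable class and $\gamma\le1/2$, the optimal expected number of generations is
\[
\frac{\log(1/\epsilon)-\log^{(\ell)}(1/\epsilon)\pm O(1)}{-\log(1-\gamma)},
\]
where $\log^{(\ell)}$ is an $\ell$-fold iterated logarithm and the constant is universal.
Every depth occurs.
At depth one, which includes classes of infinite VC dimension, the optimum is exactly that of a selector that knows the reward.
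At infinite depth, adaptive stopping saves at most one generation.
The learner deliberately mislabels part of its training data and reads a generation budget off the resulting version space.
\end{abstract}

\section{Introduction}
Inference-time alignment improves a generative model by drawing several responses to a prompt and returning one of them.
Hanneke, Wang and Xu \cite{HWX} gave a PAC formulation in which the binary reward is an unknown member of a class $\R$, and the reference policy produces a good response to each prompt with probability at least $\gamma$.
They proved that selection can be learned if and only if the \emph{alignment dimension} of $\R$ is finite.
Their selector draws about $\gamma^{-1}\log(1/\epsilon)$ responses, so that one of them is good except with probability $O(\epsilon)$, and runs a tournament among them.

Training data are paid for once, while these generations are paid for on every prompt.
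Most of them come after the first good response, which arrives within $1/\gamma$ draws on average.
But a learner can know which of its candidates is best without knowing whether any of them is good.
This suggests the following question.

\begin{question}\label{q:main}
Given a reward class and enough training data, how many responses must be generated at test time, on average, if the learner may choose when to stop?
\end{question}

We determine the answer for every class, up to an additive $O(1/\gamma)$.
To first order, a learnable class behaves in one of two ways.
Either ignorance of the reward costs nothing, or adaptive stopping saves a vanishing fraction of the fixed budget.
The second case splits into an infinite hierarchy.
In units of about $1/\gamma$ generations, the saving is $\log\log(1/\epsilon)$, or $\log\log\log(1/\epsilon)$, and so on, or it is bounded.
No other behavior is possible.

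The level of a class is its \emph{stopping depth}.
This is the largest $\ell$ such that, on arbitrarily many lists of $\ell$ responses, the class can place the first good response of each list wherever it likes.
The main difficulty is to show that this is the only obstruction.
The definition refers to entire lists, whereas a stopping rule has to act before the rest of the list exists.
We overcome this with a learner that outputs a subclass of $\R$.
Whether some reward in a subclass has its first good response at position $j$ can be decided from the first $j$ responses.

\section{Preliminaries}\label{sec:prelim}
Let the prompt space $\X$ and the response space $\Y$ be countable, and let $\R\subseteq\{0,1\}^{\X\times\Y}$.
To exclude a trivial case, assume that $r(x,\cdot)$ is nonconstant for some $r\in\R$ and $x\in\X$.
Logarithms are natural.

An \emph{instance} consists of a target $r^*\in\R$, a prompt distribution $\D_X$ and a policy $\piref$.
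A response $y$ to $x$ is \emph{good} if $r^*(x,y)=1$, and \emph{bad} otherwise.
The instance is \emph{$\gamma$-admissible} if
\[
p(x):=\Pr_{Y\sim\piref(\cdot|x)}\bigl(r^*(x,Y)=1\bigr)\ge\gamma
\]
for $\D_X$-almost every $x$.
Let $\D_k$ be the law of a \emph{slate} $(X,Y_1,\ldots,Y_k)$, where $X\sim\D_X$ and, given $X$, the responses are i.i.d.\ from $\piref(\cdot|X)$.
As in \cite{HWX}, the training sample consists of $m$ independent slates together with the rewards of all their responses.

We change only the test phase.
A \emph{sequential selector} receives $X\sim\D_X$ and draws responses $Y_1,Y_2,\ldots$ from $\piref(\cdot|X)$, without seeing their rewards.
It may use private randomness.
At a stopping time $\tau\ge1$ it returns one of $Y_1,\ldots,Y_\tau$.
We write $\err$ for the probability that it does not return a good response, and $\cost=\E\tau$.

\begin{definition}[\textbf{Generation complexity}]\label{def:N}
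A number $c$ is \underline{achievable} for $(\R,\gamma,\epsilon)$ if, for every $\delta\in(0,1)$, there are finite $m,k$ and a learning algorithm with the following property.
On every $\gamma$-admissible instance, given $m$ labeled slates of size $k$, it outputs with probability at least $1-\delta$ a sequential selector with $\err\le\epsilon$ and $\cost\le c$.
The \underline{generation complexity} $N_\R(\gamma,\epsilon)$ is the infimum of the achievable numbers, with $\inf\emptyset=\infty$.
\end{definition}

Recall from \cite{HWX} that triples $(x_i,y_i^{(0)},y_i^{(1)})$, $i\in[d]$, are \emph{alignment shattered} if for each $b\in\{0,1\}^d$ some $r\in\R$ has $r(x_i,y_i^{(b_i)})=1$ and $r(x_i,y_i^{(1-b_i)})=0$ for all $i$.
The alignment dimension $\daln(\R)$ is the supremum of such $d$.

\subsection{Main results}
For a list $z=(x,y_1,\ldots,y_\ell)$, let
\[
\varphi_r(z)=\min\{j\in[\ell]:r(x,y_j)=1\},
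\]
with $\varphi_r(z)=*$ if there is no such $j$.

\begin{definition}[\textbf{Stopping depth}]\label{def:depth}
Lists $z_1,\ldots,z_d\in\X\times\Y^\ell$ are \underline{$\ell$-shattered} by $\R$ if for every $s\in[\ell]^d$ some $r\in\R$ has $\varphi_r(z_i)=s_i$ for all $i\in[d]$.
Repetitions are allowed.
Let $d_\ell(\R)$ be the supremum of such $d$.
The \underline{stopping depth} of $\R$ is
\[
\depth(\R)=\sup\{\ell:d_\ell(\R)=\infty\}\in\{1,2,\ldots,\infty\}.
\]
\end{definition}

The definitions give $\infty=d_1\ge d_2\ge\cdots$ and $\daln(\R)\le d_2(\R)\le\mathrm{VC}(\R)$.
Throughout, put
\[
\lambda=-\log(1-\gamma),\qquad L=L_1=\log(1/\epsilon),\qquad L_{j+1}=\log(1+L_j),\qquad L_\infty=0.
\]
For fixed $j$, the number $L_j$ differs from the usual $j$-fold logarithm of $1/\epsilon$ by $o(1)$ as $\epsilon\to0$.
For $\gamma\le1/2$ we have $\gamma\le\lambda\le2\gamma$.

\begin{theorem}\label{thm:main}
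Let $\gamma\in(0,1/2]$.
If $\daln(\R)<\infty$ and $\ell=\depth(\R)$, then for every $\epsilon\in(0,1)$,
\[
\frac{L_1-L_\ell-4}{\lambda}\;\le\;N_\R(\gamma,\epsilon)\;\le\;\frac{L_1-L_\ell+8}{\lambda}.
\]
If $\daln(\R)=\infty$, then $N_\R(\gamma,\epsilon)=\infty$ for every $\epsilon\le1/30$.
\end{theorem}

The last sentence is a short consequence of \cite{HWX}.
At the two ends of the hierarchy we obtain sharper statements.

\begin{theorem}\label{thm:ends}
Let $\gamma,\epsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\depth(\R)=1$, then $N_\R(\gamma,\epsilon)=\max\{1,(1-\epsilon)/\gamma\}$. No smaller value is achievable even if $r^*$ is revealed to the learner.
\item If $\daln(\R)<\infty$ and $\depth(\R)=\infty$, then $L/\lambda\le N_\R(\gamma,\epsilon)\le L/\lambda+1$. The upper bound is attained with a fixed number of generations.
\end{enumerate}
\end{theorem}

In particular, fix $\gamma\le1/2$, and suppose that for arbitrarily small $\epsilon$ a learner can save one percent of the budget $L/\lambda$.
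Then $d_2(\R)<\infty$, and so $1/\gamma$ generations suffice on average for every $\epsilon$.

\section{Related works}
\paragraph{Alignment with unknown rewards.}
The training model, the alignment dimension and the tournament are due to \cite{HWX}.
Li et al.\ \cite{Li} showed that one labeled response per prompt suffices if unlabeled responses are also available, and they sharpened the analysis of the tournament.
Both works use a fixed number of test responses, of order $\gamma^{-1}\log(1/\epsilon)$.
To our knowledge, this was the best bound on $N_\R$ for a general class of finite alignment dimension.
Li et al.\ propose adapting the slate size to $p(x)$ when $\gamma$ is unknown.
The obstruction studied here is present even when $\gamma$ is known.
Hanneke et al.\ \cite{HMPSW} characterize PAC learning with a bounded number of correct answers, in a model with no test-time sampling.

\paragraph{Adaptive generation budgets.}
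Damani et al.\ \cite{Damani} learn to allocate computation across prompts.
AdaBoN \cite{AdaBoN} allocates a Best-of-$N$ budget after a pilot round, and our selector has the same two-round form.
Kalayci, Raman and Dughmi \cite{KRD} treat Best-of-$N$ as an optimal stopping problem.
In \cite{AdaBoN,KRD}, the score being optimized is observed at test time.
Balcan et al.\ \cite{BBLS} study PAC learning of verifiers for reasoning traces.
Our question differs from these in that the test rewards are hidden, the reward class is arbitrary, and the reward function itself need not be learnable.

\paragraph{List learning and realizability tests.}
The number $d_{\ell+1}(\R)$ is the $\ell$-Natarajan dimension (see \cite{CP}) of the partial multiclass class $\{\varphi_r:r\in\R\}$ on lists of length $\ell+1$.
One-inclusion learners for partial classes \cite{AHHM,PS} can therefore exclude one position from a complete list.
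They read the whole list to do so, which is why we need a different learner.
Ours uses the potential argument for exponential weights \cite{LW} and the density argument of Haussler, Littlestone and Warmuth \cite{HLW}.
The idea of learning by testing whether a relabeled sample is realizable appears in the work of Vadhan \cite{Vadhan} and, for partial classes, of Daskalakis and Golowich \cite{DG}.

\section{Examples}
The following examples realize every depth with finite alignment dimension.
The last one also motivates the learning procedure.

\subsection{Unknown pass marks give every depth}
\begin{example}\label{ex:rubric}
Let $\mathcal F\subseteq[q]^{\X\times\Y}$ be a class of graders with finite pseudo-dimension.
Suppose that some $f_0\in\mathcal F$ uses all $q$ grades on each of infinitely many prompts.
Let $\R$ consist of the rewards $\mathbf 1[f(x,y)\ge b(x)]$, where $f\in\mathcal F$ and $b:\X\to[q]$ is arbitrary.
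\end{example}

For $q\ge2$, this class has finite alignment dimension and depth exactly $q$.
Indeed, $\mathcal F$ has only polynomially many restrictions to $O(d)$ points.
On $d$ triples, each restriction is compatible with at most one of the $2^d$ alignment patterns.
On $d$ lists of length $q+1$, each restriction yields at most $q^d$ of the $(q+1)^d$ required patterns.
Hence $\daln$ and $d_{q+1}$ are finite.
Conversely, on distinct prompts, list responses with $f_0$-grades $1,\ldots,q$ in this order.
The first good position is $b(x)$, so $d_q=\infty$.
Examples 1 and 2 of \cite{HWX} are of this form with a single grader, and their depths equal their numbers of responses.

\begin{example}
Fix features $\psi:\X\times\Y\to\mathbb R^D$.
As in \cite{Li}, let $\R$ consist of the rewards $\mathbf 1[\langle w,\psi(x,y)\rangle\ge b(x)]$, where $w\in\mathbb R^D$ and $b:\X\to\mathbb R$ is arbitrary.
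\end{example}

Strict comparisons are signs of linear functions of $w$, so $\daln\le D$.
Suppose that some $w$ gives infinitely many distinct scores on each of infinitely many prompts.
Listing responses in increasing order of score shows that the depth is infinite.
By Theorem~\ref{thm:ends}, no amount of training data then saves more than one generation in the worst case.

\subsection{The ordinary version space fails}
\begin{example}\label{ex:cantor}
This is a version of a multiclass construction from \cite{DSBS}.
Let $\X=\mathbb N$, and let $\Y$ consist of a symbol $\bot$ and the finite subsets of $\mathbb N$.
For each finite set $A$, the reward $r_A$ accepts only the response $A$ when $x\in A$, and only $\bot$ when $x\notin A$.
\end{example}

Every finite set of points $(x,\bot)$ is shattered, so the VC dimension is infinite.
A $2$-shattered list must contain a set $A$, and accepting that response determines the reward.
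Hence $d_2=1$, and the depth is one.

Now let $r^*=r_\emptyset$, and let $\piref(\cdot|x)$ be uniform on $\bot$ and $\{x\}$.
For each unseen prompt $x$, the reward $r_{\{x\}}$ is consistent with all the training data.
Thus, on every unseen prompt, some consistent reward accepts the bad response and rejects the good one.
Suppose instead that we falsely declare $\{x_0\}$ to be the good response at one training prompt $x_0$.
The version space shrinks to $\{r_{\{x_0\}}\}$, which is correct on every other prompt.
Lemma~\ref{lem:version} extends this phenomenon to all classes of finite depth.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ends}}
Section~\ref{sec:version} learns a subclass $V\subseteq\R$.
Section~\ref{sec:ladder} uses it to assign a height in $\{0,\ldots,\ell\}$ to each slate, in such a way that a good response raises the height of an all-bad slate.
Consequently, if heights above $j$ are rare, then all-bad slates of height $j$ are rare, and we can stop earlier at height $j$.
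Section~\ref{sec:upper} shows that the average saving is at least $(L_\ell-O(1))/\lambda$, whatever the distribution of heights.
Section~\ref{sec:lower} proves the lower bounds.

We use two results of \cite{HWX}.

\begin{lemma}[{\cite[Lemmas 1, 2 and 4]{HWX}}]\label{lem:hwx}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\daln(\R)<\infty$, $K\in\mathbb N$ and $\eta,\delta\in(0,1)$.
From a finite number of labeled slates of size two, independent of the instance, one can learn a tournament rule that satisfies the following with probability at least $1-\delta$.
Except with probability $\eta$ over a slate from $\D_K$, the rule selects a good response from every prefix of the slate that contains one.
\item Let $\daln(\R)=\infty$.
For all $m,k$ and every learner that trains on $m$ slates of size $k$ and selects from a test slate of size $k$, some $\frac12$-admissible instance gives expected error at least $1/28$.
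\end{enumerate}
\end{lemma}

For (a), their Lemma 1 and a union bound make all good--bad comparisons in the slate correct, and their Lemma 2 then applies to each prefix.
For (b), their Lemma 4 gives error at least $1/8$ with probability at least $2/7$.

\subsection{Learning a mislabeled version space}\label{sec:version}
A \emph{line in direction $i$} of $[\ell+1]^I$ is a set of $\ell+1$ points that agree outside coordinate $i$.
The next lemma is the standard density argument of \cite{HLW} over a larger alphabet; see also \cite{CP}.

\begin{lemma}\label{lem:lines}
Let $I$ be finite.
Suppose that $F\subseteq[\ell+1]^I$ does not project onto $[\ell+1]^{d+1}$ on any $d+1$ coordinates.
Then each line contained in $F$ can be assigned to one of its points so that no point receives more than $d$ lines.
\end{lemma}

\begin{proof}
Let $e(F)$ be the number of lines contained in $F$.
We show that $e(F)\le d|F|$ by induction on $|I|$, the case $I=\emptyset$ being trivial.
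Delete one coordinate, and let $P_j$ be the set of projected points with at least $j$ extensions in $F$.
Then $\sum_j|P_j|=|F|$, and there are $|P_{\ell+1}|$ lines in the deleted direction.
A projected line that lifts to $j$ lines of $F$ lies in each of $P_1,\ldots,P_j$.
Therefore
\[
e(F)\le|P_{\ell+1}|+\sum_{j=1}^{\ell+1}e(P_j).
\]
Every $P_j$ satisfies the hypothesis with the same $d$.
If $P_{\ell+1}$ is nonempty, then $d\ge1$ and $P_{\ell+1}$ satisfies it with $d-1$.
This completes the induction.

The bound applies to all subsets of $F$.
So any collection of lines in $F$ has size at most $d$ times the size of its union.
Hall's theorem, with $d$ copies of each point, gives the assignment.
\end{proof}

For $V\subseteq\R$ and $z\in\X\times\Y^{\ell+1}$, let $V(z)=\{\varphi_r(z):r\in V\}\setminus\{*\}$.
Write $\varphi^*=\varphi_{r^*}$.
We say that $V$ \emph{fails on $z$} if $\varphi^*(z)\ne*$ and
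\begin{equation}\label{eq:fail}
\varphi^*(z)\notin V(z)\qquad\text{or}\qquad V(z)=[\ell+1].
\end{equation}

\begin{lemma}\label{lem:version}
Let $\ell\ge1$, $d=d_{\ell+1}(\R)<\infty$ and $\eta,\delta\in(0,1)$.
Put $M=\lceil16\ell(d+1)/(\eta\delta)^2\rceil$.
From $2M$ labeled slates of size $\ell+1$, one can learn a nonempty $V\subseteq\R$ such that, with probability at least $1-\delta$,
\[
\Pr_{Z\sim\D_{\ell+1}}(V\text{ fails on }Z)\le\eta.
\]
\end{lemma}

\begin{proof}
Let $Z_1,\ldots,Z_{2M}$ be the slates, and put $\theta=\eta\delta/(4\ell)$.
For $0\le t\le2M$, let $I_t=\{i\le t:\varphi^*(Z_i)\ne*\}$.
For a labeling $s\in[\ell+1]^{I_t}$, define
\[
V_s=\{r\in\R:\varphi_r(Z_i)=s_i\text{ for all }i\in I_t\},
\qquad
\omega(s)=\theta^{|\{i\in I_t:\,s_i\ne\varphi^*(Z_i)\}|}.
\]
Let $F_t=\{s:V_s\ne\emptyset\}$ and $W_t=\sum_{s\in F_t}\omega(s)$.
Then $W_0=1$, and $W_t\ge1$ because $F_t$ contains the true labeling.

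The learner draws $t$ uniformly from $\{M,\ldots,2M-1\}$, draws $s\in F_t$ with probability $\omega(s)/W_t$, and returns $V_s$.
For fixed $t$, the slate $Z_{t+1}$ is independent of this output and can serve as the test slate.
Given all the slates, let $\alpha_t$ and $\beta_t$ be the probabilities over $s$ that $V_s$ fails on $Z_{t+1}$ in the first and the second way in \eqref{eq:fail}, respectively.

\emph{The first kind of failure.}
If $\varphi^*(Z_{t+1})=*$, then $W_{t+1}=W_t$ and $\alpha_t=\beta_t=0$.
Otherwise, the extensions of $s\in F_t$ in $F_{t+1}$ are exactly the $(s,j)$ with $j\in V_s(Z_{t+1})$.
The correct extension has weight $\omega(s)$, and each of the at most $\ell$ others has weight $\theta\omega(s)$.
In both cases,
\begin{equation}\label{eq:ratio}
W_{t+1}/W_t\le1-\alpha_t+\theta\ell.
\end{equation}
Hence $0\le\log W_{2M}\le\sum_{t<2M}(\theta\ell-\alpha_t)$, which gives $\frac1M\sum_{t=M}^{2M-1}\alpha_t\le2\theta\ell$.

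\emph{The second kind of failure.}
Give a line in direction $i$ the weight of its point whose $i$th label is correct.
Let $B_i$ be the total weight of the lines in direction $i$ contained in $F_{t+1}$, with $B_i=0$ for $i\notin I_{t+1}$.
By \eqref{eq:ratio},
\[
\beta_t=B_{t+1}/W_t\le2B_{t+1}/W_{t+1}.
\]
Each point of a line has at least $\theta$ times the weight of the line.
Lemma~\ref{lem:lines} applies to $F_{t+1}$ by the definition of $d$, and yields $\sum_{i\le t+1}B_i\le dW_{t+1}/\theta$.
Since $Z_1,\ldots,Z_{t+1}$ are exchangeable, all the ratios $B_i/W_{t+1}$ have the same mean.
Thus $\E\beta_t\le2d/(\theta(t+1))$.

The expected failure probability is therefore at most $2\theta\ell+2d/(\theta M)\le\eta\delta$.
Markov's inequality finishes the proof.
\end{proof}

\subsection{The ladder stopping procedure}\label{sec:ladder}
Fix $V\subseteq\R$ and a slate $(X,Y_1,\ldots,Y_n)$ with $n\ge\ell+1$.
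A \emph{ladder} is a sequence of distinct indices $(i_1,\ldots,i_j)$, not necessarily increasing, such that for every $h\le j$ some $r\in V$ satisfies
\begin{equation}\label{eq:ladder}
r(X,Y_{i_1})=\cdots=r(X,Y_{i_{h-1}})=0,\qquad r(X,Y_{i_h})=1.
\end{equation}
The empty sequence is a ladder, and so is every prefix of a ladder.
The \emph{height} $H$ of the slate is the largest $j\le\ell$ for which a ladder of length $j$ exists.
It is determined without the true rewards.

Call the slate \emph{regular} if $V$ fails on none of the lists $(X,Y_{i_1},\ldots,Y_{i_{\ell+1}})$ with distinct indices.
Each of these lists has law $\D_{\ell+1}$.
For any $\zeta\in(0,1)$, Lemma~\ref{lem:version} with $\eta=\zeta/n^{\ell+1}$ therefore gives, with any desired confidence, a subclass $V$ such that
\begin{equation}\label{eq:regular}
\Pr_{\D_n}(\text{the slate is not regular})\le\zeta.
\end{equation}

\begin{lemma}\label{lem:extend}
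Suppose that a regular slate contains a ladder of $j\le\ell$ bad responses, and also a good response $Y_i$.
Then appending $i$ gives a ladder, and $j<\ell$.
\end{lemma}

\begin{proof}
Append $i$, and pad with other indices to obtain a list $z$ of length $\ell+1$.
Then $\varphi^*(z)=j+1$, so regularity gives $j+1\in V(z)$.
This is condition \eqref{eq:ladder} for $h=j+1$.
If $j=\ell$, we would have $V(z)=[\ell+1]$, contrary to regularity.
\end{proof}

Let $a_j=\Pr_{\D_n}(H\ge j)$, so that $a_{\ell+1}=0$.
The next lemma bounds the probability of an all-bad slate in terms of these observable quantities.

\begin{lemma}\label{lem:allbad}
Assume \eqref{eq:regular} and $(1-\gamma)^{n-\ell}\le1/2$.
Then $a_1\ge1-(1-\gamma)^n-\zeta$.
Moreover, let $H$ be the height of the first $n$ responses.
For all $0\le j\le\ell$ and $t\ge n$,
\[
\Pr(H\ge j\text{ and }Y_1,\ldots,Y_t\text{ are all bad})\le2(1-\gamma)^{t-j}\min\{1,a_{j+1}+\zeta\}.
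\]
\end{lemma}

\begin{proof}
Let $E_j$ be the event that the first $n$ responses contain both a ladder of $j$ bad responses and a good response.
By Lemma~\ref{lem:extend}, $\Pr(E_j)\le\min\{1,a_{j+1}+\zeta\}$.
The case $j=0$ proves the first claim.

Fix a prompt $x$ with $p=p(x)\in[\gamma,1)$; prompts with $p=1$ contribute nothing to the probability in the second claim.
Generate the first $n$ responses in two steps.
First draw $n$ independent responses from $\piref(\cdot|x)$ conditioned on being bad.
Then replace each one, independently with probability $p$, by a draw conditioned on being good.

Let $\beta$ be the probability that the first step produces a ladder of length $j$.
Given such a ladder, $E_j$ occurs if its $j$ entries are kept and some other entry is replaced.
Hence
\[
\Pr(E_j\mid x)\ge\beta(1-p)^j\bigl(1-(1-p)^{n-j}\bigr)\ge\tfrac12\beta(1-p)^j.
\]
The event in the second claim has conditional probability exactly $\beta(1-p)^t$.
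This is at most $2(1-\gamma)^{t-j}\Pr(E_j\mid x)$, and we average over $x$.
\end{proof}

Figure~\ref{fig:alg} gives the procedure for $2\le\ell<\infty$.
Its three training steps use independent samples, each with confidence $1-\delta/3$.
For step 2, $O(\zeta^{-2}\log(\ell/\delta))$ slates suffice by Hoeffding's inequality.

\begin{figure}[ht]
\fbox{\parbox{0.96\linewidth}{
\textbf{Parameters:} $n=\ell+\lceil(\log L)/\lambda\rceil$ and $\zeta=\epsilon^{1/3}/2$.

\smallskip
\textbf{Training:}
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item Learn $V$ satisfying \eqref{eq:regular}.
\item Compute empirical frequencies $\hat a_j$ of the events $\{H\ge j\}$, with $|\hat a_j-a_j|\le\zeta$ for $1\le j\le\ell+1$. For $0\le j\le\ell$, set
\[
b_{j+1}=\min\{1,\hat a_{j+1}+2\zeta\},\qquad
u_j=\log\frac1{b_{j+1}},\qquad
t_j=\Bigl\lceil\frac{L+2j+2-u_j}{\lambda}\Bigr\rceil.
\]
\item Learn the tournament of Lemma~\ref{lem:hwx}(a) with $K=\lceil(L+2\ell+2)/\lambda\rceil$ and $\eta=\epsilon/2$.
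\end{enumerate}
\textbf{Inference:}
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item Generate $n$ responses and compute their height $H$.
\item Generate $t_H-n$ more responses, and return the tournament winner among all $t_H$.
\end{enumerate}
}}
\caption{The ladder stopping procedure. It uses two rounds of generation.}\label{fig:alg}
\end{figure}

\subsection{Upper bounds}\label{sec:upper}
The iterated logarithm comes from the following inequality.

\begin{lemma}\label{lem:tower}
Let $0\le u_1\le\cdots\le u_\ell$, and let $J\in[\ell]$ be a random variable with $\Pr(J>j)=e^{-u_j}$ for $1\le j<\ell$.
Define $v_\ell=u_\ell$ and $v_j=\log(1+v_{j+1})$ for $j<\ell$.
If $v_1\ge2$, then $v_j\ge3^{j-1}v_1$ for all $j$, and
\[
\E[u_J-2J]\ge v_1-3.
\]
\end{lemma}

\begin{proof}
The first claim holds because $e^v-1\ge3v$ for $v\ge2$.
Put $G_j=\E[u_J\mid J\ge j]$.
For $j<\ell$ we have $G_{j+1}\ge u_j$ and $\Pr(J>j\mid J\ge j)\ge e^{-u_j}$.
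Thus $G_j\ge u_j+e^{-u_j}(G_{j+1}-u_j)$.
Using $e^x\ge1+x$ twice,
\[
e^{G_j}\ge e^{u_j}+G_{j+1}-u_j\ge1+G_{j+1}.
\]
Since $G_\ell=v_\ell$, it follows that $G_j\ge v_j$ for all $j$.

Next, $\Pr(J\ge j)\,v_j\le\Pr(J\ge j)\,G_j\le G_1$.
Hence
\[
\E J\le1+G_1\sum_{j\ge2}\frac1{v_j}\le1+\frac{G_1}{2v_1}.
\]
We conclude that $\E[u_J-2J]\ge G_1(1-1/v_1)-2\ge v_1-3$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:ends}]
For (ii), always draw $K=\lfloor L/\lambda\rfloor+1$ responses, and apply Lemma~\ref{lem:hwx}(a) with $\eta=\epsilon-(1-\gamma)^K>0$.
This shows that
\begin{equation}\label{eq:fixed}
N_\R(\gamma,\epsilon)\le L/\lambda+1\qquad\text{whenever }\daln(\R)<\infty.
\end{equation}

For (i), fix $\epsilon'\in(0,\epsilon)$ and $n\ge2$ with $(1-\gamma)^n\le\epsilon'$.
Let $T\in\{1,n\}$ be an independent random cap with $\E(1-\gamma)^T=\min\{\epsilon',1-\gamma\}$.
Learn $V$ satisfying \eqref{eq:regular} with $\ell=1$ and $\zeta\le\epsilon-\epsilon'$, and put $\hat r=\max_{r\in V}r$.
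The selector returns the first response accepted by $\hat r$, or $Y_T$ if none of the first $T$ is accepted.

By Lemma~\ref{lem:extend} with $j=0$ and $j=1$, the function $\hat r$ agrees with $r^*$ on every regular slate that contains a good response.
Let $\tau^*$ be the index of the first good response.
On a regular slate, the selector stops by time $\min\{\tau^*,T\}$, and it succeeds if $\tau^*\le T$.
Therefore $\err\le\epsilon'+\zeta\le\epsilon$, and
\[
\cost\le\E\sum_{t=0}^{T-1}(1-\gamma)^t+n\zeta=\max\Bigl\{1,\frac{1-\epsilon'}{\gamma}\Bigr\}+n\zeta.
\]
Let $\zeta\to0$ and then $\epsilon'\to\epsilon$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Here $\lambda\le\min\{2\gamma,\log2\}$, so the preceding proof covers $\ell=1$ and $\ell=\infty$.
Let $2\le\ell<\infty$.
Put $v_\ell=L/3$ and $v_j=\log(1+v_{j+1})$.
We have $v_{\ell-1}\ge L_2-\log3$, and $x\mapsto\log(1+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$.
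Hence
\begin{equation}\label{eq:v1}
v_1\ge L_\ell-\log3.
\end{equation}
If $v_1<2$, then $L_\ell<4$ and \eqref{eq:fixed} already proves the bound.
Assume that $v_1\ge2$.
Run the procedure of Figure~\ref{fig:alg}, and condition on the success of its three training steps.

\emph{The procedure is well defined.}
The empirical frequencies are nonincreasing and $\hat a_{\ell+1}=0$, so
\[
0\le u_0\le u_1\le\cdots\le u_\ell=L/3.
\]
Lemma~\ref{lem:tower} gives $L/3\ge2\cdot3^{\ell-1}\ge\ell+1$.
In particular $L\ge18$, and so $\log L\le L/3$.
Thus $\lambda n\le\ell+1+\log L\le2L/3\le\lambda t_j$, and $n\le t_j\le K$ for every $j$.
Also $(1-\gamma)^{n-\ell}\le1/L\le1/2$, so Lemma~\ref{lem:allbad} applies.

\emph{Error.}
We have $\min\{1,a_{j+1}+\zeta\}\le b_{j+1}=e^{-u_j}$ and $e^\lambda\le2$.
By Lemma~\ref{lem:allbad}, the probability that all $t_H$ responses are bad is at most
\[
\sum_{j=0}^{\ell}2e^{-\lambda(t_j-j)-u_j}
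\le\frac{2\epsilon}{e^2}\sum_{j\ge0}\Bigl(\frac2{e^2}\Bigr)^j<\frac\epsilon2.
\]
The tournament adds at most $\epsilon/2$.

\emph{Cost.}
Let $J$ be as in Lemma~\ref{lem:tower}.
Then $\Pr(J\ge j)=b_j\ge a_j$ for $2\le j\le\ell$, so $\E H\le\E J$.
Summation by parts, together with $u_0\ge0$, gives
\[
\E u_H\ge a_1u_1+\sum_{j=2}^\ell a_j(u_j-u_{j-1}),
\qquad
\E u_J=u_1+\sum_{j=2}^\ell b_j(u_j-u_{j-1}).
\]
Since $a_1\ge1-1/L-\zeta$ and $a_j\ge b_j-3\zeta$,
\[
\E u_J-\E u_H\le\Bigl(\frac1L+3\zeta\Bigr)\frac L3=\frac13+\frac{Le^{-L/3}}2<1.
\]
Lemma~\ref{lem:tower} now yields $\E[u_H-2H]\ge v_1-4$.
With \eqref{eq:v1}, we obtain
\[
\lambda\cdot\cost\le L+2+\lambda-\E[u_H-2H]\le L-L_\ell+6+\log6<L-L_\ell+8.\qedhere
\]
\end{proof}

\begin{remark}
Fix $\gamma$, $\delta$ and a class of depth $2\le\ell<\infty$.
Training steps 1 and 2 use $\widetilde O(\epsilon^{-2/3})$ slates.
This is of lower order than the $\widetilde O(1/\epsilon)$ slates used to learn the tournament in \cite{HWX}.
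\end{remark}

\subsection{Lower bounds}\label{sec:lower}
We first pass to bounded selectors and to guarantees in expectation.

\begin{lemma}\label{lem:truncate}
Let $c$ be achievable and $\kappa\in(0,1)$.
There are finite $m,k,K$ and a learner whose selectors always stop by time $K$, such that $\E[\err]\le\epsilon+\kappa$ and $\E[\cost]\le c+\kappa$ on every $\gamma$-admissible instance.
\end{lemma}

\begin{proof}
Use Definition~\ref{def:N} with $\delta=\kappa/(2K)$, where $K=\lceil2c/\kappa\rceil$.
Return $Y_1$ if the selector has not stopped by time $K$.
When training succeeds, this adds at most $c/K$ to the error, by Markov's inequality.
Failure of training adds at most $\delta$ to the expected error and $\delta K$ to the expected cost.
\end{proof}

The hard instances have $\ell$ types of prompts.
A prompt of type $s+1$ looks exactly like a prompt of type $s$ until its first good response arrives.

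\begin{lemma}\label{lem:types}
Suppose that $\daln(\R)<\infty$ and $d_\ell(\R)=\infty$, where $2\le\ell<\infty$.
Let $c$ be achievable, let $\epsilon'>\epsilon$ and $c'>c$, and let $\mu$ be a distribution on $[\ell]$ with full support.
Then there are $c_1,\ldots,c_\ell\ge0$ such that
\begin{equation}\label{eq:program}
\sum_{s=1}^{\ell}\mu_sc_s\le c'
\qquad\text{and}\qquad
\sum_{s=1}^{\ell-1}\mu_{s+1}e^{-\lambda c_s}\le\epsilon'.
\end{equation}
\end{lemma}

\begin{proof}
In an $\ell$-shattered family, the first responses of the lists can be made good or bad independently.
If $2a$ lists share a prompt, pairing their first responses gives $a$ alignment-shattered triples.
So at most $2\daln(\R)+1$ lists share a prompt.
For every $d$, we can therefore find $\ell$-shattered lists $z_i=(x_i,y_{i,1},\ldots,y_{i,\ell})$, $i\in[d]$, with distinct prompts.
The responses within a shattered list are necessarily distinct.

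Let $\pi_{i,1}$ be the point mass at $y_{i,1}$.
Let $\pi_{i,s+1}$ return $y_{i,s+1}$ with probability $\gamma$, and otherwise draw from $\pi_{i,s}$.
Draw types $s_1,\ldots,s_d$ independently from $\mu$.
Choose $r^*\in\R$ with $\varphi_{r^*}(z_i)=s_i$ for all $i$, let $\D_X$ be uniform on $\{x_1,\ldots,x_d\}$, and set $\piref(\cdot|x_i)=\pi_{i,s_i}$.
The only good response in the support of $\pi_{i,s_i}$ is $y_{i,s_i}$, and its probability is at least $\gamma$.
Thus the instance is $\gamma$-admissible, and the law of a labeled slate at $x_i$ depends on the types only through $s_i$.

Run the learner of Lemma~\ref{lem:truncate}, with $d>m$.
Let $x_I$ be the test prompt, and let $\mathcal U$ be the event that it does not occur in the training sample.
Then $\Pr(\mathcal U)\ge1-m/d$.
Let $\Omega$ collect $I$, the training sample, and the private randomness of the learner and the selector.
Conditionally on $\mathcal U$, the type $s_I$ has law $\mu$ and is independent of $\Omega$.
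Put $c_s=\E[\tau\mid\mathcal U,s_I=s]$.

Fix $\Omega$ and $s<\ell$.
Consider a sequence of $t$ responses from the support of $\pi_{I,s}$ at whose end the selector stops.
Under type $s+1$, all these responses are bad, and the sequence has $(1-\gamma)^t$ times its probability under type $s$.
Sum over these sequences, average over $\Omega$, and apply Jensen's inequality:
\[
\Pr(\text{error}\mid\mathcal U,s_I=s+1)\ge\E[e^{-\lambda\tau}\mid\mathcal U,s_I=s]\ge e^{-\lambda c_s}.
\]
Conditionally on $\mathcal U$, the cost is at most $(c+\kappa)/(1-m/d)$ and the error is at most $(\epsilon+\kappa)/(1-m/d)$.
Choosing $\kappa$ small and then $d$ large proves \eqref{eq:program}.
\end{proof}

It remains to choose the distribution of types.
For $\mu$ on $[\ell]$, define
\[
\Psi(\mu)=\mu_\ell L+\sum_{s=1}^{\ell-1}\mu_s\log\frac1{\mu_{s+1}}.
\]

\begin{lemma}\label{lem:prior}
For every finite $\ell\ge1$, some distribution $\mu$ on $[\ell]$ with full support has $\mu_1\ge1/2$ and $\Psi(\mu)\le L_\ell+4$.
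\end{lemma}

\begin{proof}
For $\ell=1$ we have $\Psi=L_1$.
Given such a distribution $\nu$ on $[\ell-1]$, put $\rho=1/(10+2L_{\ell-1})$ and $\mu=(1-\rho,\rho\nu_1,\ldots,\rho\nu_{\ell-1})$.
Then $\mu_1\ge1/2$, and
\[
\Psi(\mu)\le\rho\Psi(\nu)+\log\frac1\rho+\log\frac1{\nu_1}\le\frac12+(L_\ell+\log10)+\log2<L_\ell+4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:ends}]
Let $c$ be achievable, and assume first that $\daln(\R)<\infty$.

\emph{Depth one.}
Use a single prompt with one good response, of probability $\gamma$, and one bad response.
Every selector has cost at least $1$.
By Wald's identity, its probability of success is at most $\E\sum_{t\le\tau}r^*(X,Y_t)=\gamma\,\E\tau$.
Hence $c\ge\max\{1,(1-\epsilon)/\gamma\}$, even if $r^*$ is known.

\emph{Depth $2\le\ell<\infty$.}
Apply Lemma~\ref{lem:types} with $\mu$ from Lemma~\ref{lem:prior}.
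The second inequality in \eqref{eq:program} gives $\lambda c_s\ge\log(1/\epsilon')-\log(1/\mu_{s+1})$ for $s<\ell$.
Substitute this into the first inequality, and let $\epsilon'\downarrow\epsilon$ and $c'\downarrow c$.
We obtain
\[
\lambda c\ge L-\Psi(\mu)\ge L-L_\ell-4.
\]

\emph{Infinite depth.}
For any finite $\ell\ge2$, apply Lemma~\ref{lem:types} with $\mu$ uniform.
By Jensen's inequality,
\[
e^{-\lambda c'}\le\frac1\ell\sum_{s=1}^\ell e^{-\lambda c_s}\le\epsilon'+\frac1\ell.
\]
Letting $\ell\to\infty$, $\epsilon'\downarrow\epsilon$ and $c'\downarrow c$ gives $c\ge L/\lambda$.

Finally, suppose that $\daln(\R)=\infty$, $\gamma\le1/2$ and $\epsilon\le1/30$.
Take $\kappa<1/28-1/30$ in Lemma~\ref{lem:truncate}.
The resulting learner can be run with training and test slates of the fixed size $\max\{k,K\}$.
Its expected error is below $1/28$ on every $\frac12$-admissible instance, which contradicts Lemma~\ref{lem:hwx}(b).
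So no finite $c$ is achievable.
\end{proof}

\section{Discussion}
The alignment dimension decides whether a reward class is learnable, and the stopping depth determines its generation complexity.
Our results concern realizable binary rewards, a known $\gamma$ and worst-case instances.
We make no claim of computational efficiency.
Two questions remain open.

\subsection{Trading training data for generations}
Definition~\ref{def:N} allows any finite training sample, and we have not optimized the sample size in Lemma~\ref{lem:version}.
With a fixed number $m$ of training slates, the proof of Lemma~\ref{lem:types} needs only an $\ell$-shattered family on many more than $m$ distinct prompts.
A class can therefore behave like a deeper class when data are scarce.
What is the optimal cost as a joint function of $m$, $\gamma$ and $\epsilon$?

\subsection{Strong reference policies}
Theorem~\ref{thm:ends} holds for all $\gamma$, while Theorem~\ref{thm:main} assumes $\gamma\le1/2$.
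The classification must change above this threshold.
With two responses and $\gamma>1/2$, a majority vote succeeds for every reward class, including those of infinite alignment dimension.
The frequencies of the responses then carry information about their rewards.
What is the generation complexity of a general class in this regime?

\section*{AI disclosure}
This paper, including its proofs, was produced by an AI system.

\end{document}
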